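# A Growth Threshold for Consistency of the Periodogram of Stationary Random Closed Sets in Rectangular Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the sampling windows must grow if the unsmoothed periodogram is to be consistent for at least one stationary random closed set with integrable covariance function. The windows are the boxes whose side lengths are taken, separately for each axis, from a sequence $a_n\uparrow\infty$. If $a_{n+1}/a_n$ is bounded, consistency fails for every such set at every frequency where the spectral density is positive. No mixing, ergodicity or cumulant condition is needed. If $a_{n+1}/a_n\to\infty$, then for each rectangular lattice of frequencies there is an ergodic set with positive spectral density whose periodogram is mean-square consistent on that lattice. At frequency zero, the admissible sets of side lengths are determined completely.

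**Keywords** Stationary random set; spectral density; periodogram; inconsistency; lacunary sequence; orthogonal increments

AMS 2020 *subject classification*: 60D05; 62M15; 60G10

## 1 Introduction

Let $\Xi$ be a stationary random closed set in $\mathbb R^d$ with volume fraction $p$, integrable covariance function and spectral density $f$. Its periodogram in a window $W$ is

$$I_W(x)=\frac1{|W|}\left|\int_W(\mathbf 1_\Xi(z)-p)\,e^{i\langle x,z\rangle}\,dz\right|^2 .$$

Böhm, Heinrich and Schmidt [2, Section 3.1] doubt that this estimator can be proved consistent, and therefore smooth it. For weakly dependent models their doubt is confirmed by central limit theorems, which give $I_W(x)$ a nondegenerate limit law [1, 4, 5, 7, 8]. Integrability of the covariance, however, implies no central limit theorem. We therefore ask the opposite of the usual question. Given the window sizes, is there *any* such random set for which smoothing is unnecessary?

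Consider boxes whose side lengths are chosen freely from a sequence $a_n\uparrow\infty$. For $d=1$ these are the intervals $[0,a_n]$. Fix a frequency $x$, and suppose that $a_{n+1}/a_n\to q\in[1,\infty]$. We show that

$$I_W(x)\ \text{is consistent for some }\Xi\text{ with }f(x)>0\quad\Longleftrightarrow\quad q=\infty ;\tag{1.1}$$

see Corollary 4.1. At the origin $x=o$, the same corollary gives a criterion for arbitrary sets of side lengths.

The main part of (1.1) is the impossibility result, Theorem 3.1. It applies whenever the side lengths meet a positive proportion of the octaves $[2^j,2^{j+1})$. It yields arbitrarily large windows of bounded aspect ratio with

$$\mathbb E\,|I_W(x)-f(x)|\ \ge\ c\,f(x),$$

where $c>0$ depends on that proportion alone, and not on $\Xi$, $x$ or $d$. The bound also holds for every strictly stationary time series with finite variance, at almost every frequency; see Section 3.4, where earlier work is discussed.

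If lengths $t$, $2t$ and $3t$ are available, the obstruction is simple: consistency would produce three orthogonal unit vectors in the plane. That argument says nothing about a sequence such as $a_n=100^n$. We prove instead that the increments of a planar process with the second moments of Brownian motion cannot have constant modulus at a sequence of lags tending to zero (Lemma 3.1). The matching examples, which are consistent on a prescribed rectangular lattice of frequencies, are constructed in Theorem 4.1.

For $d\ge2$, Theorem 3.1 uses boxes with unequal sides. For cubes alone we prove inconsistency only at $x=o$; see Theorem 3.2.

## 2 Preliminaries

Let $\Xi$ be a stationary random closed set (RACS) in $\mathbb R^d$. Put $p=\mathbb P(o\in\Xi)$ and $Cov(z)=\mathbb P(o\in\Xi,z\in\Xi)-p^2$. We assume that

$$C=\int_{\mathbb R^d}|Cov(z)|\,dz<\infty,\tag{2.1}$$

so that the spectral density is $f(x)=\int Cov(z)e^{i\langle x,z\rangle}dz$. Write

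$$G_W(x)=\int_W(\mathbf 1_\Xi(z)-p)\,e^{i\langle x,z\rangle}\,dz,\qquad I_W(x)=|G_W(x)|^2/|W| .$$

All windows are axis-parallel boxes, and $\ell(W)$ is the shortest side of $W$. Translating $W$ does not change the law of $I_W(x)$. By [2, Lemma 2.2],

$$\mathbb E I_W(x)=\int_{\mathbb R^d}Cov(z)\,\frac{|W\cap(W+z)|}{|W|}\,e^{i\langle x,z\rangle}\,dz .$$

Hence

$$\mathbb EI_W(x)\le C,\qquad \mathbb EI_W(x)\to f(x)\quad\text{as }\ell(W)\to\infty .\tag{2.2}$$

Let $A\subset[1,\infty)$ be closed and unbounded. An *$A$-box* is a box with all side lengths in $A$. The periodogram is *consistent along $A$ at $x$* if $I_{W_n}(x)\to f(x)$ in probability for every sequence of $A$-boxes with $\ell(W_n)\to\infty$.

By (2.2) and the identity $|I-f|=2(f-I)_++I-f$, convergence in probability is equivalent here to convergence in $L^1$. It holds trivially if $f(x)=0$.

We use two measures of the size of $A$. Let $J$ be the set of integers $j$ such that $A$ meets $[2^j,2^{j+1})$. The *octave density* of $A$ is the upper Banach density of $J$,

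$$\Delta(A)=\limsup_{m\to\infty}\ \sup_j\ \frac{\#\,(J\cap[j,j+m))}{m}.$$

We call $A$ *sparse* if no $q\in(1,\infty)$ is a limit of ratios $a_n'/a_n$ with $a_n,a_n'\in A$ and $a_n\to\infty$.

For $A=\{a_1<a_2<\dots\}$, the bound $a_{n+1}/a_n\le q$ gives $\Delta(A)\ge1/(1+\log_2q)$. If instead $a_{n+1}/a_n\to\infty$, then $A$ is sparse.

**Lemma 2.1** *Let $\Delta(A)\ge\alpha>0$ and $L\in\mathbb N$. There are $t_0>t_1>\dots>t_L$ in $A$, with $t_L$ arbitrarily large, such that*

$$2^{-1-2k/\alpha}\le t_k/t_0\le2^{1-k},\qquad k=0,\dots,L.\tag{2.3}$$

**Proof** Write $J=\{j_1<j_2<\dots\}$. We claim that infinitely many $n$ satisfy $j_n-j_{n-k}\le2k/\alpha$ for all $k\le L$.

Otherwise there is $n_0>L$ such that from each $n\ge n_0$ one can step back by some $k\le L$ and lower $j_n$ by more than $2k/\alpha$. Given $n\ge n'\ge n_0$, repeat such steps until the index lies in $[n',n'+L)$. This gives
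$$j_n-j_{n'}\ge2(n-n'-L)/\alpha .$$
An interval of length $m$ then contains at most $\alpha m/2+L+n_0$ points of $J$. So $\Delta(A)\le\alpha/2$, a contradiction.

For $n$ as in the claim, choose $t_k\in A\cap[2^{j_{n-k}},2^{j_{n-k}+1})$. □

## 3 Inconsistency

### 3.1 Increments of constant modulus

For $T\subset(0,\infty)$, let $H(T)$ be the set of finite sums of elements of $T$, with repetitions allowed and $0$ included.

**Lemma 3.1** *Let $T\subset(0,\infty)$ be countable with $\inf T=0$. There are no complex random variables $Z_t$, $t\in H(T)$, such that*

$$\mathbb E|Z_t-Z_s|^2=|t-s|\qquad\text{and}\qquad|Z_{t+\tau}-Z_t|^2=\tau\ \text{ a.s.}\tag{3.1}$$

*for all $s,t\in H(T)$ and $\tau\in T$.*

**Proof** Suppose that they exist. Regard complex $L^2$ as a real Hilbert space with scalar product $(X,Y)=\operatorname{Re}\mathbb EX\bar Y$. By polarization, the scalar product of two increments of $Z$ is the length of the intersection of their time intervals.

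For $\tau\in T$ put $u_\tau(t)=(Z_{t+\tau}-Z_t)/\sqrt\tau$. These variables have modulus one. For $\varepsilon,\tau\in T$ we have

$$\sqrt\tau\,\big(u_\tau(t+\varepsilon)-u_\tau(t)\big)=\sqrt\varepsilon\,\big(u_\varepsilon(t+\tau)-u_\varepsilon(t)\big),\tag{3.2}$$

since both sides equal $Z_{t+\tau+\varepsilon}-Z_{t+\tau}-Z_{t+\varepsilon}+Z_t$. All limits $\varepsilon\to0$ below are taken within $T$.

*Step 1. Short increments are reflected in long ones.* We show that, for fixed $t\in H(T)$ and $\tau\in T$,

$$u_\varepsilon(t)^2\to0\ \text{ weakly in }L^2,\qquad \big\|u_\varepsilon(t+\tau)-u_\tau(t)^2\,\overline{u_\varepsilon(t)}\big\|_2\to0 .\tag{3.3}$$

Let $\varepsilon<\tau$ and $\rho=\sqrt{\varepsilon/\tau}$. Abbreviate
$$u=u_\tau(t),\quad v=u_\varepsilon(t),\quad v'=u_\varepsilon(t+\tau),\quad \gamma=\operatorname{Re}\bar uv,\quad\gamma'=\operatorname{Re}\bar uv' .$$
By (3.2), $|u+\rho(v'-v)|=1$. Therefore $|\gamma'-\gamma|=\rho|v'-v|^2/2\le2\rho$.

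We also have $(v',v)=0$ and
$$\operatorname{Re}(v'\bar v)+\operatorname{Re}(\bar u^2vv')=2\gamma\gamma',\qquad\operatorname{Re}(\bar u^2v^2)=2\gamma^2-1 .$$
It follows that

$$0\le\|v'-u^2\bar v\|_2^2=2-4\,\mathbb E\gamma\gamma'\le-2\,\big(u_\varepsilon(t)^2,u_\tau(t)^2\big)+8\rho .\tag{3.4}$$

Let $w$ be the weak limit of $u_{\varepsilon_k}(t)^2$ along some sequence $\varepsilon_k\to0$. By (3.4), $(w,u_\tau(t)^2)\le0$ for *every* $\tau\in T$. Taking $\tau=\varepsilon_k$ and letting $k\to\infty$ gives $(w,w)\le0$. Since the unit ball is weakly sequentially compact, this proves the first part of (3.3). The second part then follows from (3.4).

*Step 2. Moments of two angles.* Fix $\delta<\tau$ in $T$, and put

$$r=\sqrt{\delta/\tau},\qquad\zeta_t=u_\tau(t+\delta)\,\overline{u_\delta(t)},\qquad\eta_t=u_\tau(t)\,\overline{u_\delta(t)} .$$

Each of the following $L^2$-limits results from two applications of (3.3):

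$$u_\varepsilon(t+\delta+\tau)\,\overline{u_\varepsilon(t)}\to\zeta_t^2,\qquad u_\varepsilon(t+\tau)\,\overline{u_\varepsilon(t+\delta)}\to\eta_t^2 .$$

For small $\varepsilon$, the two increments in each product belong to disjoint intervals. Hence $\operatorname{Re}\mathbb E\zeta_t^2=\operatorname{Re}\mathbb E\eta_t^2=0$. The first moments of $\operatorname{Re}\zeta_t$ and $\operatorname{Re}\eta_t$ are scalar products of normalized increments. Altogether,

$$\mathbb E\operatorname{Re}\zeta_t=0,\qquad\mathbb E\operatorname{Re}\eta_t=r,\qquad\mathbb E(\operatorname{Re}\zeta_t)^2=\mathbb E(\operatorname{Re}\eta_t)^2=\tfrac12 .\tag{3.5}$$

The first of the two limits can also be computed by passing through $t+\tau$ instead of $t+\delta$. This gives

$$\zeta_t^2=\big(u_\delta(t+\tau)\,\overline{u_\tau(t)}\big)^2\quad\text{a.s.}\tag{3.6}$$

*Step 3. One angle determines the other.* We show that

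$$\eta_0=\mu(\zeta_0)\ \text{ a.s.},\qquad\text{where }\ \mu(\zeta)=\frac{r+\zeta}{1+r\zeta}.\tag{3.7}$$

Identity (3.2) with $\varepsilon=\delta$ reads
$$r+\zeta_t-\eta_t=r\,u_\delta(t+\tau)\,\overline{u_\delta(t)} .$$
So $\eta_t$ lies on the unit circle and on the circle of radius $r$ about $r+\zeta_t\neq0$. One common point of these circles is $\zeta_t$. The only other possible one is its mirror image in the line of centres, which is $\mu(\zeta_t)$.

If $\eta_t=\zeta_t$, then $u_\delta(t+\tau)=u_\delta(t)$, and (3.6) gives $\zeta_t^2=\bar\zeta_t^{\,2}$. Thus $\zeta_t\in\{\pm1,\pm i\}$ in this case. The fixed points of $\mu$ are exactly $\pm1$. Consequently $(\zeta_t,\eta_t)$ lies almost surely either on the compact curve $\{(\zeta,\mu(\zeta)):|\zeta|=1\}$ or at one of the two points $\pm(i,i)$ off that curve.

It remains to exclude the event $B=\{(\zeta_0,\eta_0)=\pm(i,i)\}$. By (3.2), $|\zeta_\varepsilon-\zeta_0|$ and $|\eta_\varepsilon-\eta_0|$ are at most $4\sqrt{\varepsilon/\delta}$. The two exceptional points are isolated, so for all small $\varepsilon$ we have $\eta_\varepsilon=\eta_0$ almost surely on $B$. There
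$$u_\tau(\varepsilon)-u_\tau(0)=\eta_0\,\big(u_\delta(\varepsilon)-u_\delta(0)\big),$$
and (3.2) yields

$$\tau^{-1}|u_\varepsilon(\tau)-u_\varepsilon(0)|^2=\delta^{-1}|u_\varepsilon(\delta)-u_\varepsilon(0)|^2\quad\text{on }B.$$

On the other hand, for $\beta\in\{\delta,\tau\}$ the two parts of (3.3) give

$$\mathbb E\,\mathbf 1_B|u_\varepsilon(\beta)-u_\varepsilon(0)|^2=2\,\mathbb P(B)-2\,\big(\mathbf 1_Bu_\beta(0)^2,u_\varepsilon(0)^2\big)+o(1)\to2\,\mathbb P(B).$$

Hence $\mathbb P(B)/\tau=\mathbb P(B)/\delta$. So $\mathbb P(B)=0$, and (3.7) holds.

*Step 4. The contradiction.* Put
$$P=|1+r\zeta_0|^2=1+r^2+2r\operatorname{Re}\zeta_0,\qquad Q=|1-r\eta_0|^2=1+r^2-2r\operatorname{Re}\eta_0 .$$
By (3.5),

$$\mathbb EP=1+r^2,\quad\mathbb EQ=1-r^2,\quad\operatorname{Var}P=2r^2,\quad\operatorname{Var}Q=2r^2(1-2r^2).$$

By (3.7), $(1+r\zeta_0)(1-r\eta_0)=1-r^2$, so $PQ=(1-r^2)^2$. Therefore $P$ and $Q$ have covariance $-2r^2(1-r^2)$. The Cauchy–Schwarz inequality now gives $(1-r^2)^2\le1-2r^2$, which is false for $r>0$. □

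The alternative in Step 3 is the classical one between a parallelogram and an antiparallelogram. The Möbius map $\mu$ is one step of the discrete bicycle transformation studied in [9].

### 3.2 A universal lower bound

Compactness turns Lemma 3.1 into a statement about finitely many lags and approximate identities.

**Lemma 3.2** *For every $\alpha\in(0,1]$ there is $L\in\mathbb N$ such that the following holds with $c=1/L$. Let $t_0,\dots,t_L>0$ satisfy (2.3), and put $H=H(\{t_0,\dots,t_L\})$. Let $Y_t$, $t\in H$, be complex random variables with*

$$\big|\,\mathbb E|Y_t-Y_s|^2-|t-s|\,\big|\le c\,(|t-s|+t_0),\qquad s,t\in H.\tag{3.8}$$

*Then, for some $k\le L$ and $t\in H$,*
$$\mathbb E\,\big|\,|Y_{t+t_k}-Y_t|^2/t_k-1\big|\ge c .$$

**Proof** Suppose that for each $L$ there is a counterexample $Y^L$, with lags $t_{L,0},\dots,t_{L,L}$. After rescaling and subtracting $Y_0^L$, we may assume that $t_{L,0}=1$ and $Y_0^L=0$. By (2.3), along a subsequence,
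$$t_{L,k}\to\tau_k\in(0,2^{1-k}]\quad\text{for every }k .$$

Let $\mathcal N$ be the countable set of finitely supported sequences $\nu=(\nu_0,\nu_1,\dots)$ of nonnegative integers, with unit vectors $e_k$. Put $s(\nu)=\sum_k\nu_k\tau_k$, and let $Z_\nu^L$ be the value of $Y^L$ at $\sum_{k\le L}\nu_kt_{L,k}$. Along the subsequence,

$$\mathbb E|Z^L_\nu-Z^L_{\nu'}|^2\to|s(\nu)-s(\nu')|,\qquad|Z^L_{\nu+e_k}-Z^L_\nu|^2\to\tau_k\ \text{ in }L^1 .$$

Each $Z_\nu^L$ is a sum of boundedly many increments of the form $Z^L_{\nu'+e_k}-Z^L_{\nu'}$. Hence $(|Z_\nu^L|^2)_L$ is uniformly integrable for every $\nu$. A further subsequence of $Z^L$ therefore converges in distribution in $\mathbb C^{\mathcal N}$, together with its second moments. The limit satisfies
$$\mathbb E|Z_\nu-Z_{\nu'}|^2=|s(\nu)-s(\nu')|,\qquad|Z_{\nu+e_k}-Z_\nu|^2=\tau_k\ \text{ a.s.}$$
In particular, $Z_\nu$ depends almost surely only on $s(\nu)$. This contradicts Lemma 3.1 for $T=\{\tau_0,\tau_1,\dots\}$. □

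**Theorem 3.1** *For every $\alpha\in(0,1]$ there are $c>0$ and $R<\infty$, depending only on $\alpha$, with the following property. Let $\Delta(A)\ge\alpha$, let $\Xi$ be a stationary RACS in $\mathbb R^d$ satisfying (2.1), and let $f(x)>0$. Then there are $A$-boxes $W_n$ with $\ell(W_n)\to\infty$, all of whose sides are at most $R\,\ell(W_n)$, such that*

$$\mathbb E\,|I_{W_n}(x)-f(x)|\ge c\,f(x)\qquad\text{for all }n.\tag{3.9}$$

*In particular, the periodogram is not consistent along $A$ at $x$.*

**Proof** Take $L$ and $c$ from Lemma 3.2, and put $R=2^{1+2L/\alpha}$. By (2.2) there is $b$ such that $|\mathbb EI_W(x)/f(x)-1|\le c$ whenever $\ell(W)\ge b$. Choose $t_0>\dots>t_L$ in $A$ as in Lemma 2.1, so large that $ct_0\ge b\,(1+C/f(x))$. Define

$$W(t)=[0,t]\times[0,t_0]^{d-1},\qquad Y_t=\frac{G_{W(t)}(x)}{\sqrt{t_0^{d-1}f(x)}} .$$

For $s<t$, the variable $|Y_t-Y_s|^2/(t-s)$ has the law of $I_{W(t-s)}(x)/f(x)$. If $t-s\ge b$, the left side of (3.8) is therefore at most $c(t-s)$. If $t-s<b$, it is at most $b\,(1+C/f(x))\le ct_0$.

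Lemma 3.2 now shows that one of the $A$-boxes $W(t_0),\dots,W(t_L)$ satisfies (3.9). Its sides lie between $t_L$ and $t_0\le Rt_L$, and $t_L$ can be taken arbitrarily large. □

Notice that (3.9) bounds the mean square error from below by $c^2f(x)^2$. The proof gives no numerical values for $c$ and $R$.

### 3.3 Frequency zero

At $x=o$ the variables $G_W(x)$ are real, and two window sizes already give an obstruction.

**Theorem 3.2** *Let $\Xi$ satisfy (2.1) and $f(o)>0$. Let $1\le k\le d$, $a_n\to\infty$ and $a_n'/a_n\to q$, where $4^{1-1/k}<q<\infty$. Put*
$$W_n=[0,a_n]^d,\qquad W_n'=[0,a_n']^k\times[0,a_n]^{d-k}.$$
*Then $I_{W_n}(o)$ and $I_{W_n'}(o)$ do not both converge to $f(o)$ in probability.*

**Proof** For $a<a'$ we have $\mathbf 1_{[0,a)}-\mathbf 1_{[a',a'+a)}=\mathbf 1_{[0,a')}-\mathbf 1_{[a,a+a')}$. Applying this in each of the first $k$ coordinates gives

$$\sum_e(-1)^{e_1+\dots+e_k}\,G_{W_n+a_n'e}(o)=\sum_e(-1)^{e_1+\dots+e_k}\,G_{W_n'+a_ne}(o),$$

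where $e$ runs through $\{0,1\}^k\times\{0\}^{d-k}$. Let $V_n$ be this sum divided by $\sqrt{f(o)|W_n|}$. The boxes on the left are at mutual distance at least $a_n'-a_n\to\infty$. Thus (2.1) and (2.2) give $\mathbb EV_n^2\to2^k$.

Suppose that both periodograms converge, and hence converge in $L^1$. For real $g$ we have $(|g|-1)^2\le|g^2-1|$. The left sum therefore shows that $V_n$ is within $o(1)$ in $L^2$ of a variable bounded by $2^k$. The right sum shows that it is within $o(1)$ in $L^2$ of $q^{k/2}$ times a random even integer. Since $2q^{k/2}>2^k$, that integer vanishes with probability tending to one. Hence $\mathbb EV_n^2\to0$, a contradiction. □

Let $f(o)>0$. The case $k=1$ shows that consistency along $A$ at $o$ forces $A$ to be sparse. The case $k=d$ rules out consistency at $o$ along cubes $[0,a_n]^d$ with $a_n\uparrow\infty$ and $a_{n+1}/a_n$ bounded, because some ratios $a_m/a_n$ then accumulate in $[4,\infty)$.

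### 3.4 Further related results

Lemma 3.2 does not use the fact that the field takes only two values, so it applies to time series as well.

**Corollary 3.1** *Let $(X_j)$ be a centred, strictly stationary, square-integrable sequence, and put $I_n(x)=n^{-1}|\sum_{j=0}^{n-1}X_je^{ijx}|^2$. Let $A\subset\mathbb N$ with $\Delta(A)\ge\alpha>0$. If $\mathbb EI_n(x)\to f(x)\in(0,\infty)$, then, with $c$ as in Theorem 3.1,*
$$\limsup_{n\in A,\ n\to\infty}\mathbb E|I_n(x)-f(x)|\ge c\,f(x).$$

**Proof** Repeat the proof of Theorem 3.1 with $Y_t=f(x)^{-1/2}\sum_{j=0}^{t-1}X_je^{ijx}$ and $C=\sup_n\mathbb EI_n(x)$. □

The numbers $\mathbb EI_n(x)$ are the Fejér means of the spectral measure. They converge for almost every $x$ to the density of its absolutely continuous part [10, Chapter III]. So the corollary applies, with no further assumption, at almost every frequency where that density is positive.

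The earlier inconsistency results known to us all restrict the dependence. Brillinger [4] obtains Gaussian limits for Fourier transforms at prescribed frequencies under cumulant conditions. Gaussian limits at almost every frequency were proved by Peligrad and Wu [7] for regular sequences, by Cohen and Conze [5] for $K$-systems, and by Peligrad and Zhang [8] for a class of random fields. Björklund [1] recently proved them for random measures whose translation action is essentially free and has completely positive entropy.

These theorems identify the limit law, which ours does not. Their method cannot give Theorem 3.1, however. The Rudin–Shapiro example in [1, Theorem B] has a bounded continuous spectral density, and its Fourier transforms have no Gaussian limit at any frequency where that density is positive.

## 4 Random sets with consistent periodogram

### 4.1 A hierarchy of signs

We first construct pairwise independent signs whose sums over certain lengths have nearly constant modulus. Stationary pairwise independent sequences violating the central limit theorem were given by Janson [6]. Nested blocks are used for a related purpose by Bradley and Pruss [3].

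Let $m_1,m_2,\dots$ be positive even integers, $N_0=1$ and $N_n=m_n^2N_{n-1}$. Let $D_1,D_2,\dots$ be independent, with $D_n$ uniform on $\{0,\dots,m_n^2-1\}$. Put $K_0=0$ and $K_n=\sum_{k=1}^nD_kN_{k-1}$. Then $K_n$ is uniform on $\{0,\dots,N_n-1\}$.

An *$n$-block* is a run of $N_n$ integers starting at a point of $K_n+N_n\mathbb Z$. For $n\ge1$ it consists of $m_n^2$ blocks of level $n-1$. We group these into $m_n$ consecutive *rows* of $m_n$ blocks each. Signs are assigned to blocks by two rules.

- The members of the first row of an $n$-block copy the sign of that $n$-block.
- Every other row receives an independent, uniformly random arrangement of $m_n/2$ plus signs and $m_n/2$ minus signs.

Given $K_{n-1}$, the $(n-1)$-block containing a fixed integer lies in a first row with probability $1/m_n\le1/2$. Every chain of copying therefore ends almost surely, and all signs are well defined. Let $X_j$ be the sign of the $0$-block $\{j\}$, and put $S_M=X_0+\dots+X_{M-1}$.

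**Lemma 4.1** *The sequence $(X_j)$ is stationary, ergodic, centred and uncorrelated. Moreover, $|S_M|\le8\sqrt{N_n}$ for $M\le2N_n$. If $\xi_n$ is the sign of the $n$-block starting at $K_n$, then*

$$\mathbb E\Big(S_M/\sqrt{N_n}-\xi_n\mathbf 1\{K_n<M\}\Big)^2\le2/m_n,\qquad1\le M\le N_n.\tag{4.1}$$

**Proof** The law of the system of blocks is shift invariant, which gives stationarity. Reversing all arrangements shows that every sign is centred, even given $(K_n)$.

*Correlations.* Let $X_i^{(n)}$ be the sign of the $n$-block starting at $K_n+iN_n$. The sequence $X^{(n)}$ is independent of $K_n$ and of all arrangements drawn inside the $n$-blocks. Put $\kappa_n=\sup_{i\ne i'}|\mathbb EX_i^{(n)}X_{i'}^{(n)}|$.

Consider two $(n-1)$-blocks with indices $i\ne i'$. The first occupies the uniformly distributed place $(i-D_n)\bmod m_n^2$ in its $n$-block. Whether the two share a row depends only on the place of the first within its row, which is independent of the number of that row. Given that they share a row, the product of their signs thus has mean

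$$\frac1{m_n}-\Big(1-\frac1{m_n}\Big)\frac1{m_n-1}=0 .$$

If they do not share a row, the product has mean zero given $D_n$, unless both lie in first rows. In that case its conditional mean is at most $\kappa_n$ in modulus. Hence $\kappa_{n-1}\le\kappa_n/m_n\le\kappa_n/2$. Since $\kappa_n\le1$ for all $n$, every $\kappa_n$ vanishes.

*Proof of (4.1).* Given $K_n$, exactly $\sqrt{N_n}$ integers inherit $\xi_n$ by copying, and they lie in $[K_n,K_n+N_n/m_n)$. Every other $X_j$ either is drawn inside an $n$-block or copies some $X_i^{(n)}$ with $i\neq0$. It is therefore conditionally uncorrelated with $\xi_n$. Thus
$$\mathbb E\,S_M\xi_n\mathbf 1\{K_n<M\}\ge\sqrt{N_n}\ \mathbb P\Big(K_n\le M-\frac{N_n}{m_n}\Big)\ge\sqrt{N_n}\,\Big(\frac M{N_n}-\frac1{m_n}\Big).$$
Together with $\mathbb ES_M^2=M$ and $\mathbb P(K_n<M)=M/N_n$, this gives (4.1).

*The uniform bound.* The sum of the $X_j$ over an $n$-block is $\sqrt{N_n}$ times its sign. By induction, the sum over an initial segment of an $n$-block has modulus at most
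$$\tfrac32m_n\sqrt{N_{n-1}}+3\sqrt{N_{n-1}}\le3\sqrt{N_n}.$$
For $M\le2N_n$, the sum $S_M$ consists of at most two complete block sums and the difference of two such initial sums. Hence $|S_M|\le8\sqrt{N_n}$.

*Ergodicity.* Replace $X^{(n)}$ by independent fair signs. This produces a concatenation of i.i.d. words of length $N_n$ with a uniform offset, which is stationary and ergodic. It differs from $(X_j)$ at a given site with probability at most $N_n^{-1/2}$.

For a bounded function of finitely many coordinates, the time averages for the two sequences are therefore within $O(N_n^{-1/2})$ in $L^1$, uniformly in the averaging length. Letting $n\to\infty$ shows that the limit of the averages for $(X_j)$ is constant. □

### 4.2 Mean-square consistency

**Theorem 4.1** *Let $A$ be sparse, and let $\Lambda=\lambda_1\mathbb Z\times\dots\times\lambda_d\mathbb Z$ with all $\lambda_i>0$. There is an ergodic stationary RACS in $\mathbb R^d$ with $p=1/2$, compactly supported covariance function and everywhere positive spectral density, such that*
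$$\mathbb E\,(I_W(x)-f(x))^2\to0\qquad\text{for every }x\in\Lambda$$
*as $\ell(W)\to\infty$ through $A$-boxes.*

**Proof** We treat one coordinate first, with spacing $\lambda$, and put $h=2\pi/\lambda$. Choose $t_1\in A$ with $t_1\ge h$, and let $t_{n+1}=\min(A\cap[9t_n,\infty))$. Every $a\in A$ with $a\ge t_1$ lies in one interval $[t_n,9t_n)$, whose index we denote by $n(a)$. Since $A$ is sparse, $t_{n+1}/t_n\to\infty$, and $a/t_{n(a)}\to1$ as $a\to\infty$ in $A$.

Recursively, let $m_n$ be the least even integer not smaller than $y_n=(t_n/(hN_{n-1}))^{1/2}$. We have $y_1\ge1$. If $y_n\ge1$, then
$$1\le\frac{hN_n}{t_n}\le\Big(1+\frac2{y_n}\Big)^2\le9,\qquad y_{n+1}^2\ge\frac{t_{n+1}}{9t_n}\ge1 .$$
Consequently $m_n\to\infty$ and $hN_n/t_n\to1$.

Let $(X_j)$ be the sequence of Lemma 4.1, and let $U$ be independent of it and uniform on $[0,h)$. With $\theta=1/\sqrt2$, put

$$\psi=\mathbf 1_{[0,\theta h)}-\mathbf 1_{[\theta h,h)},\qquad\sigma(z)=\sum_{j\in\mathbb Z}X_j\,\psi(z+U-jh).$$

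The process $\sigma$ is centred and takes the values $\pm1$. As a factor of the suspension flow over $(X_j)$, it is stationary and ergodic. Its covariance at lag $s$ is $h^{-1}\int\psi(z)\psi(z+s)\,dz$. Its spectral density is therefore $g=|\widehat\psi|^2/h$, where
$$\widehat\psi(y)=\int\psi(z)e^{iyz}dz=\frac{2e^{iy\theta h}-1-e^{iyh}}{iy}\quad(y\neq0),\qquad\widehat\psi(0)=(2\theta-1)h .$$
A zero at $y\ne0$ would require $e^{iyh}=e^{iy\theta h}=1$. As $\theta$ is irrational, $g>0$ everywhere.

For $x\in\lambda\mathbb Z$ we have $e^{ixh}=1$. Hence, with $M=\lfloor a/h\rfloor$,
$$\Big|\int_0^a\sigma(z)e^{ixz}\,dz-e^{-ixU}\widehat\psi(x)\,S_M\Big|\le3h .$$
Let $a\to\infty$ in $A$, and write $n=n(a)$. Then $M/N_n\to1$ and $\mathbb E(S_M-S_{N_n})^2=|M-N_n|=o(N_n)$. By Lemma 4.1, $S_M^2/M$ is uniformly bounded and tends to $1$ in probability. Therefore

$$\frac1a\Big|\int_0^a\sigma(z)e^{ixz}\,dz\Big|^2\to g(x)\quad\text{boundedly in probability.}\tag{4.2}$$

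Now take independent processes $\sigma_1,\dots,\sigma_d$ of this kind for $\lambda_1,\dots,\lambda_d$. Let $\Xi$ be the closure of $\{z:\prod_i\sigma_i(z_i)=1\}$, which is a locally finite union of boxes. It is stationary. It is ergodic because each coordinate translation acts ergodically on its own independent factor.

Off the box boundaries, $\mathbf 1_\Xi(z)-\frac12=\frac12\prod_i\sigma_i(z_i)$. So the covariance function, the spectral density and the periodogram in a box are each one quarter of the product of their one-dimensional counterparts. The assertion follows from (4.2). □

Call $A$ *admissible at $x$* if some stationary RACS with (2.1) and $f(x)>0$ has a periodogram that is consistent along $A$ at $x$.

**Corollary 4.1** *Let $d\ge1$.*

*(i) Let $x\in\mathbb R^d$, $a_n\uparrow\infty$ and $a_{n+1}/a_n\to q\in[1,\infty]$. Then $\{a_1,a_2,\dots\}$ is admissible at $x$ if and only if $q=\infty$.*

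*(ii) A set $A$ is admissible at $o$ if and only if it is sparse.*

**Proof** Necessity follows from Theorem 3.1 in case (i), and from Theorem 3.2 with $k=1$ in case (ii). Every $x$ belongs to a rectangular lattice, so Theorem 4.1 gives sufficiency. □

### 4.3 An example with two comparable windows

The criterion in Corollary 4.1(ii) does not extend to nonzero frequencies. Let $d=1$, $x>0$ and $h=2\pi/x$, and take any even integers $m_n\to\infty$. Define $K_n'\in\{0,\dots,N_n-1\}$ by
$$K_n'\equiv K_n+\sum_{k=1}^nN_k/2\pmod{N_n}.$$
Since $N_n$ divides $N_{n+1}/2$, the sequence $(K_n')$ has the same law as $(K_n)$. Build $(X_j')$ from it, using fresh independent arrangements. Then $X$ and $X'$ are jointly stationary. They are uncorrelated, being centred and independent given $(K_n)$.

With $\psi=\mathbf 1_{[0,h/4)}-\mathbf 1_{[h/2,3h/4)}$, put
$$\sigma(z)=\sum_j\big(X_j\,\psi(z+U-jh)+X_j'\,\psi(z+U-jh-h/4)\big).$$
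This $\pm1$-valued process has compactly supported covariance, and its spectral density at $x$ is $2|\widehat\psi(x)|^2/h>0$. Writing $S_M'=X_0'+\dots+X_{M-1}'$, we have
$$\int_0^{Mh}\sigma(z)e^{ixz}dz=e^{-ixU}\widehat\psi(x)\,(S_M+iS_M')+O(h).$$

By (4.1), for $M\le N_n$,
$$(S_M^2+S_M'^{\,2})/N_n-\mathbf 1\{K_n<M\}-\mathbf 1\{K_n'<M\}\to0\quad\text{in probability.}$$
For $M=N_n$ the two indicators add up to $2$. For $M=N_n/2$ they add up to $1$ with probability tending to one, because $K_n'-K_n\equiv N_n/2+o(N_n)\pmod{N_n}$. In both cases $(S_M^2+S_M'^{\,2})/M\to2$ in probability. So the periodogram of the closure of $\{\sigma=1\}$ is consistent at $x$ along the lengths $hN_n/2$ and $hN_n$ together, although these do not form a sparse set.

Thus, at $x\ne o$, sparseness is sufficient for admissibility and zero octave density is necessary. We do not know an exact criterion for the irregular sets between these two conditions.
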